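\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\PoSm}{\mathrm{PoS}_{\mathrm{mc}}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{An $H_{n-1}$ Lower Bound on the Price of Stability of\\
Network Design Games with Logarithmic Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network design game, each of $n$ players buys a path between two terminals,
and the users of an edge split its cost equally. The worst-case price of
stability is the harmonic number $H_n$ in directed graphs. In undirected graphs
it is at most $H_{n/2}+o(1)$, and by a recent result even $O((\log\log n)^2)$. We
ask how far from undirected a network can be before such improvements are lost.
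A network has asymmetry at most $\rho$ if every arc has an opposite arc that is at
most $\rho$ times as expensive. We show that the worst-case price of stability of
these networks is at least $\min\{\rho,H_{n-1}\}$, and that this is tight up to a
factor $O(\log\log n)$. For players with a common target we prove the lower bound
$(1/H_n+6/\rho)^{-1}$, and show that for large $n$ and $\rho\ge\ln\ln n$ only the
constant $6$ can be improved. The largest asymmetry under which the $H_{n/2}$
bound holds is therefore $\Theta(\log^2 n)$ for a common target. For arbitrary
terminal pairs it lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.
\end{abstract}

\section{Introduction}

The network design game of Anshelevich et al.~\cite{original} describes a network
built by its own users. Each of $n$ players selects a path from her source to her
target, and the cost of every edge is divided equally among those who select it.
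In a Nash equilibrium, nobody gains by changing her path alone. The \emph{price
of stability} is the factor by which the cheapest equilibrium is more expensive
than the cheapest outcome.

The basic tool for bounding it is Rosenthal's potential~\cite{rosenthal}. A
minimizer of the potential is an equilibrium, and it costs at most
$H_n=\sum_{i=1}^n1/i$ times the optimum. In directed graphs this factor is best
possible~\cite{original}. In the tight example, player $i$ has a private arc of
cost $1/i$, and the players abandon a common arc of cost $1+\epsilon$ one after
another. One-way arcs keep them from reaching each other's private arcs.

In undirected graphs one can do better. Disser et al.~\cite{disser} gave the
first general bound below $H_n$. Mamageishvili, Mihal\'ak and
Montemezzani~\cite{half} proved the bound $H_{n/2}+o(1)$, which saves an additive
constant. For multicast games, where all players have the same target,
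Li~\cite{li} proved $O(\log n/\log\log n)$. Recently,
Mamageishvili~\cite{groups} obtained $O(\log\log n)$ for multicast games and
$O((\log\log n)^2)$ in general. From below, Bil\`o et al.~\cite{bilo} showed that
the price of stability can approach $348/155$, and Kawase and Makino~\cite{kawase}
showed that a potential minimizer can cost $\Omega(\sqrt{\log\log n})$ times the
optimum. On undirected rings the price of stability is at most $3/2$~\cite{ring}.

The proof in~\cite{half} sends players along the optimum to the terminals of
another player, and lets them share her equilibrium path. The proofs
in~\cite{groups} do this with many paths at once. Such detours traverse edges
against the direction in which they were bought. It is natural to ask whether the
improvement over $H_n$ persists when going backwards is possible but more
expensive. We measure this by the \emph{asymmetry} $\rho$, the largest ratio
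between the costs of two opposite arcs. The parameter is due to
Ramanathan~\cite{ramanathan} and has been studied for online Steiner
trees~\cite{faloutsos,angelopoulos}. We know of no earlier work that relates it to
the price of stability. Undirected graphs have asymmetry $1$, and the example
of~\cite{original} has infinite asymmetry.

In this paper we show that a small asymmetry is enough to recover the directed
worst case. On a ring, the price of stability can approach
$\min\{\rho,H_{n-1}\}$, so logarithmic asymmetry already rules out the saving of
any additive constant. For multicast games we give planar examples whose price of
stability approaches $(1/H_n+6/\rho)^{-1}$. They keep the private edges
of~\cite{original}, and arrange the players in a binary heap so that no group can
afford a backward arc.

We then prove that these examples are close to the worst possible. For large $n$,
the price of stability is always $O(\rho\log\log n)$. In multicast games it is at
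most $(1/H_n+c/(\rho+\ln\ln n))^{-1}$ for a constant $c>0$. Hence the worst-case
price of stability of multicast games satisfies
\[
 \frac1{\PoSm(n,\rho)}=\frac1{H_n}+\Theta\Big(\frac1\rho\Big)
 \qquad\text{for large $n$ and all }\rho\ge\ln\ln n .
\]
This formula gives both the linear growth for $\rho$ up to $\log n$ and the
distance from $H_n$ beyond that point. In particular, it locates the asymmetry at
which the $H_{n/2}$ bound fails.

From~\cite{half} we take the idea of comparing a potential minimizer with
profiles assembled from the optimum and from the minimizer itself.
From~\cite{groups} we take the idea of emptying the edges whose load is below a
threshold, and of summing over doubly exponential thresholds. The new difficulty
is that an arc and its opposite are paid for separately. Reversing a crowded
equilibrium path is then expensive even for $\rho=1$, and our profiles are designed
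to reverse very little.

\section{Preliminaries}

A \emph{network} is a finite graph with positive edge costs $c_e$, in which every
edge is either undirected or an arc. It has \emph{asymmetry at most} $\rho\ge1$ if
its arcs come in opposite pairs $e=(u,v)$, $\bar e=(v,u)$ whose costs differ by a
factor of at most $\rho$. For an undirected edge we put $\bar e=e$. To traverse a
walk \emph{backwards} means to use $\bar e$ in place of each of its edges $e$, in
reverse order.

In a \emph{Shapley network design game}, player $i\in\{1,\dots,n\}$ chooses a
simple path $P_i$ from $s_i$ to $t_i$ that respects the directions of the arcs.
For a profile $P=(P_1,\dots,P_n)$, the \emph{load} $k_e(P)$ is the number of paths
containing $e$, and player $i$ pays $\sum_{e\in P_i}c_e/k_e(P)$. Thus an
undirected edge is shared by its users in both directions, while opposite arcs
are shared separately. The profile is a \emph{Nash equilibrium} if no player can
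lower her payment by changing her own path. The game is a \emph{multicast game} if
all targets are the same vertex $t$.

We write $|F|$ for the total cost of an edge set $F$, and $\#F$ for its
cardinality. The edges used in $P$ form the set $E(P)$, and
$\cost(P)=|E(P)|$. The used edges of load greater than $K$ form the set $P^{>K}$,
and $P^{\le K}$ and $P^{<K}$ are defined in the same way. The price of stability
of a game is the least cost of an equilibrium divided by the least cost of a
profile. Let $\PoS(n,\rho)$ be its supremum over all games with $n$ players and
asymmetry at most $\rho$, and let $\PoSm(n,\rho)$ be the supremum over the
multicast games among them.

The \emph{potential} is $\Phi(P)=\sum_e c_eH_{k_e(P)}$, where $H_0=0$. When one
player moves, $\Phi$ changes by the same amount as her payment~\cite{rosenthal}.
A minimizer $N$ of $\Phi$ is therefore an equilibrium, and for an optimal profile
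$O$ we have
\begin{equation}\label{eq:basic}
 \cost(N)\le\Phi(N)\le\Phi(O)\le H_n\cost(O).
\end{equation}
For integers $k\ge1$ and $x,y\ge0$ we use the estimates
\begin{equation}\label{eq:harm}
 \ln k\le H_k\le1+\ln k,\qquad H_{x+y}\le H_x+H_y,\qquad
 H_{k+y}\le H_k+\ln(1+y/k).
\end{equation}
About $H_{n/2}$ we only need that $H_n-H_{n/2}\to\ln2$, so the convention for odd
$n$ does not matter.

\section{The lower bounds}

Our main result consists of the following two bounds.

\begin{theorem}\label{thm:lower}
For all $n\ge3$ and $\rho\ge1$,
\[
 \PoS(n,\rho)\ge\min\{\rho,H_{n-1}\}
 \qquad\text{and}\qquad
 \PoSm(n,\rho)\ge\Big(\frac1{H_n}+\frac6\rho\Big)^{-1}.
\]
\end{theorem}

Each bound comes from games with a unique equilibrium. To exclude a profile in
which edges are shared, we look at the user of largest index and show that she
prefers to travel alone. We begin with arbitrary terminal pairs, where a ring
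suffices, and then turn to a common target.

\subsection{Case of arbitrary terminal pairs}

Take vertices $v_1,\dots,v_n$, and let $v_{n+1}=v_1$. The clockwise arc
$e_i=(v_i,v_{i+1})$ costs $b_i$, and its opposite $\bar e_i$ costs $rb_i$. Player
$i$ travels from $v_{i+1}$ to $v_i$. She has two strategies: the single arc
$\bar e_i$, or the clockwise path consisting of all $e_p$ with $p\ne i$.

\begin{lemma}\label{lem:ring}
There are $b_1,\dots,b_n>0$ such that, for every $1\le r<H_{n-1}$, the only Nash
equilibrium is $(\bar e_1,\dots,\bar e_n)$.
\end{lemma}

\begin{proof}
Define an $n\times n$ matrix $M$ with zero diagonal by $M_{ip}=1/(i-1)$ for $p<i$
and $M_{ip}=1/i$ for $p>i$. Its $p$-th column has sum
\[
 \sum_{i<p}\frac1i+\sum_{i>p}\frac1{i-1}=H_{n-1}.
\]
So $M/H_{n-1}$ is an irreducible column-stochastic matrix, and it has a positive
stationary vector $b$. That is, $Mb=H_{n-1}b$.

Suppose that some players go clockwise, and let $i$ be the largest of them. Every
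clockwise arc has load at most $i$. For $p<i$ the load of $e_p$ is at most $i-1$,
because player $p$ never uses $e_p$. Hence player $i$ pays at least
$(Mb)_i=H_{n-1}b_i>rb_i$, and she gains by moving to $\bar e_i$. Since an
equilibrium exists, it is the one remaining profile.
\end{proof}

This equilibrium costs $r\sum_ib_i$, whereas the clockwise profile costs
$\sum_ib_i$. The asymmetry is $r$. We take $r=\rho$ if $\rho<H_{n-1}$, and let $r$
tend to $H_{n-1}$ otherwise. This gives the first bound of
Theorem~\ref{thm:lower}.

\subsection{Case of a common target}

Form a tree on the vertices $v_1,\dots,v_n,s_1,\dots,s_n$ with root $v_1$. The
parent of $s_i$ is $v_i$, and for $i\ge2$ the parent of $v_i$ is
$v_{\lfloor i/2\rfloor}$. Add the target $t$, fix $\epsilon>0$, and take the
following edges.
\begin{enumerate}
\item For each child $u$ of $v_i$, a \emph{down arc} $(v_i,u)$ of cost $2/i$ and an
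      \emph{up arc} $(u,v_i)$ of cost $2/(\rho i)$.
\item For each $i$, a \emph{private edge} $\{s_i,t\}$ of cost $1/i$.
\item The edge $\{v_1,t\}$ of cost $1+\epsilon$.
\end{enumerate}
Player $i$ travels from $s_i$ to $t$. The asymmetry is $\rho$. The underlying graph
is a tree with one additional vertex, so it is planar.

\begin{lemma}\label{lem:heap}
In the only Nash equilibrium, every player uses her private edge.
\end{lemma}

\begin{proof}
In an equilibrium, player $j$ pays at most $1/j$. The players whose source lies
below $v_i$ form the set
\[
 D_i=\{\,i2^d+a:\ d\ge0,\ 0\le a<2^d\,\}\cap\{1,\dots,n\}.
\]
If $j=i2^d+a\in D_i$, then all members of $D_i$ with a larger value of $d$ exceed
$j$. Therefore
\begin{equation}\label{eq:rank}
 \#\{j'\in D_i: j'\le j\}<2^{d+1}\le 2j/i .
\end{equation}

Suppose that an equilibrium uses a down arc. Choose a used down arc $e=(v_i,u)$
with $i$ as small as possible. A player outside $D_i$ can reach $v_i$ only by a
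down arc leaving $v_{\lfloor i/2\rfloor}$, so all users of $e$ belong to $D_i$. Let
$j$ be the largest of them. By~\eqref{eq:rank}, her share of $e$ exceeds
$(2/i)/(2j/i)=1/j$, a contradiction.

Thus every player either takes her private edge, or climbs to $v_1$ and takes
$\{v_1,t\}$. If the latter edge were used, its largest user $j$ would pay at least
$(1+\epsilon)/j$, again a contradiction.
\end{proof}

The equilibrium costs $H_n$. Every $v_i$ has at most three children, so the up
arcs together with $\{v_1,t\}$ cost at most $1+\epsilon+6H_n/\rho$, and they connect
all players to $t$. Letting $\epsilon\to0$ completes the proof of
Theorem~\ref{thm:lower}.

\section{Tightness of the lower bounds}

We now bound by how much Theorem~\ref{thm:lower} could be improved.

\begin{theorem}\label{thm:upper}
There are absolute constants $C,c>0$ and $n_0$ such that, for all $n\ge n_0$ and
$\rho\ge1$,
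\[
 \PoS(n,\rho)\le C\rho\ln\ln n
 \qquad\text{and}\qquad
 \PoSm(n,\rho)\le\Big(\frac1{H_n}+\frac c{\rho+\ln\ln n}\Big)^{-1}.
\]
In both cases, every minimizer of the potential costs at most the stated factor
times the optimum.
\end{theorem}

Together, the two theorems delimit the range of the bound of~\cite{half}.

\begin{corollary}\label{cor}
There is a constant $c'>0$ such that the following holds for all large $n$.
\begin{enumerate}
\item If $\rho\le c'\ln n/\ln\ln n$, then $\PoS(n,\rho)\le H_{n/2}$. If $\rho\ge H_n$,
      then $\PoS(n,\rho)>H_{n/2}+0.1$.
\item If $\rho\le c'H_n^2$, then $\PoSm(n,\rho)\le H_{n/2}$. If $\rho\ge12H_n^2$, then
      $\PoSm(n,\rho)>H_{n/2}+0.1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For large $n$ we have $H_n-1\le H_{n/2}<H_n-0.6$. The first item is then immediate.
The multicast upper bound equals $H_n-cH_n^2/(\rho+\ln\ln n+cH_n)$, which is at most
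$H_n-1$ for $\rho\le cH_n^2/2$ and large $n$. The multicast lower bound is at least
$H_n-6H_n^2/\rho$, which is at least $H_n-1/2$ for $\rho\ge12H_n^2$.
\end{proof}

The two parts of Theorem~\ref{thm:upper} are proved along the same lines. For a
threshold $K$, we reroute the players so that most edges of load at most $K$ become
empty. The potential saved on those edges cannot exceed the potential added
elsewhere. We then sum the resulting inequalities over $O(\log\log n)$ thresholds.

For the rest of the paper, $N$ is an arbitrary minimizer of $\Phi$, and $O$ is an
optimum, scaled so that $\cost(O)=1$. We assume that $n$ exceeds a suitable
absolute constant. All constants in asymptotic notation are absolute. We abbreviate
\[
 h=H_n,\qquad k_e=k_e(N),\qquad \Phi_K=\sum_{e\in N^{\le K}}c_eH_{k_e}.
\]
Suppose that every player $i$ is given a walk from $s_i$ to $t_i$, and that these
walks traverse $e$ at most $z_e$ times in total. Deleting cycles gives a profile,
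so
\begin{equation}\label{eq:compare}
 \Phi(N)\le\sum_e c_e\min\{H_{z_e},h\}.
\end{equation}
The right-hand side is subadditive in $z$. If an edge is traversed for several
reasons, we may therefore account for each reason separately.

\subsection{Case of arbitrary terminal pairs}

By~\eqref{eq:basic} we may assume that $\rho\le h$. We will twice use the usual
\emph{sampling bound}: if each of $M\ge1$ sets has probability at least $p$ under
some distribution, then there is a set of at most $1+(\ln M)/p$ points that meets
all of them. Indeed, $s>(\ln M)/p$ independent samples miss one of the sets with
probability at most $M(1-p)^s<1$.

The first lemma says that a digraph can be made sparse if a very small number of
its arcs may be reversed. It combines the degree threshold of Aingworth et
al.~\cite{aingworth} with the following theorem of Alth\"ofer et
al.~\cite{spanner}. Every undirected graph on $s\ge2$ vertices has a subgraph with
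$O(s)$ edges, called a \emph{spanner}, in which the ends of each original edge are
at distance $O(\log s)$.

\begin{lemma}\label{lem:sparse}
Let $\Gamma$ be a digraph without loops or parallel arcs on at most $\nu$ vertices,
where $\nu\ge2$, and let $D\ge1$. There are arc sets $A$ and $R$ with
$\#A\le2\nu D$ and $\#R=O(\nu\log\nu/D)$ with the following property. For every arc
$(a,b)$ of $\Gamma$ there is a walk from $a$ to $b$ with $O(\log\nu)$ steps, each
along an arc of $A$ or in either direction along an arc of $R$.
\end{lemma}

\begin{proof}
By the sampling bound, some set $S$ of $O(\nu\log\nu/D)$ vertices meets every
out-neighborhood and every in-neighborhood of size at least $D$. (If there is no
such neighborhood, let $S=\emptyset$.) If a vertex $a$ has fewer than $D$ outgoing
arcs, put all of them into $A$. Otherwise put one arc $(a,f(a))$ with $f(a)\in S$
into $A$. Likewise, if $b$ has fewer than $D$ incoming arcs, put all of them into
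$A$, and otherwise one arc $(g(b),b)$ with $g(b)\in S$.

For an arc $(a,b)\notin A$, both $f(a)$ and $g(b)$ are defined. If directions are
ignored, they are connected by the three arcs $(a,f(a))$, $(a,b)$ and $(g(b),b)$.
Whenever $f(a)\ne g(b)$, join them in an auxiliary undirected graph on $S$. Take a
spanner of this graph, and for each spanner edge put one corresponding triple of
arcs into $R$. The walk for $(a,b)\notin A$ goes to $f(a)$, follows the spanner to
$g(b)$, and ends with $(g(b),b)$.
\end{proof}

We will apply this lemma to pieces of the equilibrium paths. Let $\ell_0$ be the
largest power of two with $\ell_0\le n^{-3}$. The numbers
$\ell=1,\frac12,\frac14,\dots,\ell_0$ are the \emph{levels}, and there are $O(h)$ of
them. Subdividing an undirected edge, or a pair of opposite arcs in equal
proportions, changes neither the game nor its asymmetry. We may thus assume that
every edge costs at most $\ell_0/4$.

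\begin{lemma}\label{lem:junctions}
There are vertex sets $J_1\subseteq J_{1/2}\subseteq\dots\subseteq J_{\ell_0}$ with
$\#J_\ell\le h^3/\ell$ such that the following holds. Call the pieces obtained by
cutting a path at its vertices in $J_\ell$ its \emph{$\ell$-segments}.
\begin{enumerate}
\item Every $\ell$-segment of a path $N_i$ or $O_i$ costs at most $\ell$.
\item The paths $N_1,\dots,N_n$ have $O(h^3/\ell_0)$ distinct $\ell_0$-segments
      altogether.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a level $\ell$. Divide each of the $2n$ paths into consecutive blocks of cost in
$[\ell/4,\ell/2)$, followed by a remainder of cost less than $\ell/4$.
By~\eqref{eq:basic} we have $|E(N)\cup E(O)|\le2h$, so there are $n^{O(1)}$ blocks.
If an edge of $E(N)\cup E(O)$ is drawn with probability proportional to its cost,
each block has probability at least $\ell/(8h)$. By the sampling bound we can mark
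$O(h^2/\ell)$ edges so that every block contains a marked edge.

Let $J_\ell$ consist of both ends of all edges marked at the levels
$\ell'\ge\ell$. Then $\#J_\ell=O(h^2/\ell)$, which is at most $h^3/\ell$. An
$\ell$-segment either is a single edge or contains no complete block. This proves
the first claim.

For the second claim, we first note that $N$ is \emph{consistent}: if $N_i$ and
$N_j$ both visit $u$ and later $v$, then their subpaths from $u$ to $v$ coincide.
Otherwise, apply~\eqref{eq:compare} once with $i$ adopting the subpath of $j$, and
once with $j$ adopting the subpath of $i$. The sum of the two inequalities
contradicts $H_{k-1}+H_{k+1}<2H_k$.

We now use a counting argument of Bodwin~\cite{bodwin}. Call $u\in J_{\ell_0}$ a
predecessor of $v\in J_{\ell_0}$ if some $N_i$ has an $\ell_0$-segment from $u$ to
$v$. By consistency, $u$ and $v$ determine this segment. If $v$ has $p\ge3$
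predecessors, then at least $\binom p3\ge p-2$ triples of players reach $v$ from
three different predecessors. No triple does so at two vertices $v$ and $v'$.
Indeed, two of its players would visit these vertices in the same order, and by
consistency they would reach the later one from the same predecessor. Hence at most
$2\,\#J_{\ell_0}+n^3$ distinct segments have both ends in $J_{\ell_0}$. There are at
most $2n$ other segments.
\end{proof}

We can now build the comparison profile.

\begin{lemma}\label{lem:general}
Let $\Lambda=h^{17}$. For every real $K\ge1$,
\[
 \Phi_K\le3\rho\ln(K\Lambda)+\big|N^{>K}\cap N^{\le K\Lambda}\big|\,\ln\Lambda .
\]
\end{lemma}

\begin{proof}
Call the edges of $N^{\le K}$ \emph{light}. For a subpath $\sigma$ of some $N_i$, let
$w(\sigma)$ be the cost of its light edges. By~\eqref{eq:basic},
\begin{equation}\label{eq:weight}
 \sum_iw(N_i)\le Kh .
\end{equation}

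\emph{Selecting segments.} A player with $|O_i|\le h^{14}w(N_i)$ simply moves to
$O_i$. Consider any other player $i$. Call an $\ell$-segment $\sigma$ of $N_i$
\emph{dense} if $w(\sigma)\ge\ell/h^{14}$. In that case $\ell<|O_i|\le1$, so no
$1$-segment is dense. \emph{Select} the dense segments that are not contained in a
dense segment of a larger level. Since the sets $J_\ell$ are nested, the selected
segments of $N_i$ are edge-disjoint, and the rest of $N_i$ consists of
$\ell_0$-segments that are not dense. A selected $\ell$-segment $\sigma$ lies in a
$2\ell$-segment that is not dense, so
\begin{equation}\label{eq:dense}
 \ell/h^{14}\le w(\sigma)<2\ell/h^{14}.
\end{equation}

\emph{Replacing them.} We extend each selected $\ell$-segment $\sigma$ of $N_i$ to a
walk $\sigma^+$ from a vertex $a\in J_\ell$ to a vertex $b\in J_\ell$. As
$|O_i|>\ell$, the path $O_i$ meets $J_\ell$. If $\sigma$ starts at
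$s_i\notin J_\ell$, we prepend the first $\ell$-segment of $O_i$, traversed
backwards. If $\sigma$ ends at $t_i\notin J_\ell$, we append the last
$\ell$-segment of $O_i$, traversed backwards.

Let $\Gamma_\ell$ be the digraph on $J_\ell$ whose arcs are the pairs $(a,b)$ with
$a\ne b$ that arise in this way, over all players. For each arc, fix one such walk
$\sigma^+$ as its \emph{representative}. Lemma~\ref{lem:sparse} with $\nu=h^3/\ell$
and $D=h^8$ gives arc sets with
\[
 \#A_\ell\le2h^{11}/\ell,\qquad \#R_\ell=O\big(1/(h^4\ell)\big).
\]
Player $i$ replaces $\sigma$ as follows. If necessary, she goes along $O_i$ from
$s_i$ to $a$. She gets from $a$ to $b$ along $O(h)$ representatives, as in
Lemma~\ref{lem:sparse}, using none if $a=b$. If necessary, she goes along $O_i$ from
$b$ to $t_i$. She keeps the parts of $N_i$ outside the selected segments.

For $e\in E(N)\cup E(O)$, let $y_e$ be the number of times that $e$ occurs in the
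segments making up the replacements, whether these are traversed forwards or
backwards, or in the paths $O_i$ of the players who moved there. The replacement of
$\sigma$ contributes $O(h\ell)=O(h^{15}w(\sigma))$ to $\sum_ec_ey_e$,
by~\eqref{eq:dense}. A player who moved to $O_i$ contributes at most
$h^{14}w(N_i)$. So~\eqref{eq:weight} gives
\begin{equation}\label{eq:traffic}
 \sum_ec_ey_e=O(h^{16}K)\le K\Lambda .
\end{equation}

\emph{Accounting.} We split the right-hand side of~\eqref{eq:compare} into four
parts.
\begin{itemize}
\item \emph{Pieces of $O$, in either direction.} Since $\cost(O)=1$, Jensen's
inequality and~\eqref{eq:traffic} bound their contribution by
\[
 (1+\rho)\sum_{e\in E(O)}c_e\big(1+\ln(1+y_e)\big)
 \le2\rho\big(1+\ln(1+K\Lambda)\big).
\]
\item \emph{Pieces of $N$, traversed backwards.} These come from the sets $R_\ell$.
Before reversal they cost at most $\sum_\ell\ell\cdot\#R_\ell=O(h^{-3})$. They
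contribute $\rho h\cdot O(h^{-3})=O(1/h)$.
\item \emph{Light edges in pieces of $N$, traversed forwards.} Those coming from the
sets $R_\ell$ cost $O(h^{-3})$. Those coming from the sets $A_\ell$ cost at most
$\sum_\ell\#A_\ell\cdot2\ell/h^{14}=O(h^{-2})$, by~\eqref{eq:dense}. Those in the
parts that the players kept cost $O(h^3/\ell_0)\cdot\ell_0/h^{14}=O(h^{-11})$, by
Lemma~\ref{lem:junctions}. Together they contribute $O(1/h)$.
\item \emph{Edges of $N^{>K}$ in pieces of $N$, traversed forwards.} Such an edge
contributes at most $c_eH_{k_e+y_e}\le c_eH_{k_e}+c_e\ln(1+y_e/k_e)$. The logarithm
is at most $y_e/(K\Lambda)$ if $k_e>K\Lambda$, and at most
$\ln\Lambda+y_e/(K\Lambda)$ otherwise. By~\eqref{eq:traffic}, the total is at most
\[
 \Phi(N)-\Phi_K+1+\big|N^{>K}\cap N^{\le K\Lambda}\big|\,\ln\Lambda .
\]
\end{itemize}
The four parts add up to at least $\Phi(N)$. For large $n$ this gives the lemma.
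\end{proof}

The first bound of Theorem~\ref{thm:upper} now follows. Let $K\ge\Lambda^2$. Every
edge of $N^{>K}$ has $H_{k_e}\ge2\ln\Lambda$, so Lemma~\ref{lem:general} gives
$\Phi_K\le3\rho\ln(K\Lambda)+\frac12\Phi_{K\Lambda}$. All these quantities
$\Phi_K$ are at most $h$, so we may iterate and obtain
\[
 \Phi_K\le3\rho\sum_{j\ge0}2^{-j}\big(\ln K+(j+1)\ln\Lambda\big)
 =6\rho\ln K+12\rho\ln\Lambda\le12\rho\ln K .
\]
Put $K_0=\Lambda^2$ and $K_j=K_{j-1}^2$. Then
$|N^{\le K_0}|\le\Phi_{K_0}\le24\rho\ln\Lambda$. The edges with load in
$(K_{j-1},K_j]$ cost at most $\Phi_{K_j}/\ln K_{j-1}\le24\rho$, and only
$O(\log\log n)$ of these intervals meet $[1,n]$. Hence
$\cost(N)=O(\rho\log\log n)$.

\subsection{Case of a common target}

The previous argument pays for reversing the whole optimum at every threshold. To
match the multicast example, we must reverse only a small part of it, and none of
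its most crowded edges.

We may choose $O$ so that $E(O)$ is a tree rooted at $t$. To see this, give every
vertex other than $t$ the first edge of a path to $t$ in $E(O)$ with the fewest
edges, and let the players follow these edges. For the analysis, attach every player
to her source as a separate leaf, and split vertices until each has at most two
children. The auxiliary edges created in this way cost nothing, and they are
contracted when a walk in the tree is read as a walk in the network.

\begin{lemma}\label{lem:multi}
Let $m\ge3$ be an integer, let $K=2^{m^2}$, and let $1\le L\le n$. With
$Y=\ln(n/L)+\rho\,|O^{<L}|$, we have
\[
 \Phi_K\le4m\,|N^{>K}|+6m^2+6mY .
\]
\end{lemma}

\begin{proof}
Put $g=K^2$ and $B=2^{m+1}g$, so that $H_B\le1+\ln B\le3m^2$.

\emph{The profile.} Number the leaves in depth-first order. Choose a residue modulo
$g$ uniformly at random, and call the leaves with this residue \emph{candidates}. A
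\emph{fork} is a vertex with two children whose subtrees both contain a candidate.
Its \emph{depth} is the number of forks strictly above it. Its \emph{small} child is
the one with fewer leaves in its subtree, with ties broken in a fixed way, and the
other is its \emph{large} child.

The \emph{exit path} of a fork goes to its small child and then descends to a
candidate, choosing the large child at every later fork. As in the heavy path
decomposition of Sleator and Tarjan~\cite{sleator}, exit paths are edge-disjoint.
Indeed, from any edge of an exit path one recovers its first edge by climbing until
one meets an edge between a fork and its small child. In particular, different exit
paths end at different candidates.

Choose independently a uniform residue modulo $m$, and call the forks whose depth
has this residue \emph{gates}. A gate is \emph{closed} if the subtree of its small
child has at least $L$ leaves, and \emph{open} otherwise. Every player climbs to the
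first gate above her. If there is none, or if it is closed, she climbs all the way
to $t$. If it is open, she follows its exit path to a candidate $j$, and then takes
$N_j$.

\emph{Group sizes.} We claim that at most $B$ players have a given first gate $v$.
The leaves below $v$ form an interval of the depth-first order. Delete from it the
intervals below the next gates, and then the remaining candidates. Since there are at
most $m$ layers of forks before the next gates, we delete at most $2^m$ objects. What
remains consists of at most $2^m+1$ intervals without a candidate, each with at most
$g-1$ leaves. So the group of $v$ has at most $2^m+(2^m+1)(g-1)\le B$ players. The
same count applies to the players with no gate above them.

The vertices whose subtrees have at least $L$ leaves form a rooted tree with at most
$n/L$ leaves of its own. Every closed gate has two children in this tree, so there
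are at most $n/L-1$ closed gates.

\emph{Accounting.} We take expectations in~\eqref{eq:compare}.
\begin{itemize}
\item An edge of $O$ is climbed by at most $B$ players who have not yet met a gate,
and by at most $B$ players for each closed gate. This makes at most $Bn/L$ players.
Climbing thus contributes at most $3m^2+\ln(n/L)$.
\item Only edges of $O^{<L}$ are traversed backwards. Given the candidates, such an
edge lies on the exit path of at most one fork, and this fork is a gate with
probability $1/m$. The expected contribution is at most
$\rho|O^{<L}|H_B/m\le3m\rho|O^{<L}|$.
\item The paths $N_j$ bring at most $BX_e$ players to an edge $e\in E(N)$, where
$X_e$ is the number of candidates among its users in $N$. We have
$\mathbb EX_e=k_e/g$. If $k_e\le K$, then
\[
 \mathbb E H_{BX_e}\le H_B\,\mathbb EX_e\le3m^2/K\le\tfrac12H_{k_e}.
\]
If $k_e>K$, then~\eqref{eq:harm} and Jensen's inequality give
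\[
 \mathbb E H_{BX_e}\le H_{k_e}+\ln(1+2^{m+1})\le H_{k_e}+2m .
\]
\end{itemize}
Altogether, $\frac12\Phi_K\le2m|N^{>K}|+3m^2+\ln(n/L)+3m\rho|O^{<L}|$, which
implies the lemma.
\end{proof}

The coefficient of $Y$ is only of order $\sqrt{\log K}$. For this reason the
asymmetry is paid for just once when we sum over the thresholds.

\begin{lemma}\label{lem:sum}
There is an absolute constant $C_1\ge1$ such that, for all $1\le L\le n$,
\[
 \cost(N)\le C_1\big(\ln\ln n+\ln(n/L)+\rho\,|O^{<L}|\big).
\]
\end{lemma}

\begin{proof}
Let $m_j=48\cdot2^j$, $K_j=2^{m_j^2}$ and $Z=|N^{>K_0}|$. For $j\ge1$, an edge with
load in $(K_{j-1},K_j]$ has $H_{k_e}\ge\ln K_{j-1}\ge m_j^2/6$. By
Lemma~\ref{lem:multi}, these edges cost at most
\[
 \frac{6\,\Phi_{K_j}}{m_j^2}\le36+\frac{24Z+36Y}{m_j}.
\]
Only $O(\log\log n)$ of the intervals meet $[1,n]$, and $\sum_{j\ge1}1/m_j=1/48$.
Hence $Z\le O(\log\log n)+Z/2+Y$, that is, $Z=O(\log\log n+Y)$. Finally,
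Lemma~\ref{lem:multi} with $m=48$ gives $|N^{\le K_0}|\le\Phi_{K_0}=O(1+Z+Y)$.
\end{proof}

It remains to deduce the second bound of Theorem~\ref{thm:upper}. Write
$\alpha=\cost(N)$. If $\alpha\le3h/4$, then Lemma~\ref{lem:sum} with $L=n$ gives
\[
 \frac1\alpha-\frac1h\ge\frac1{4\alpha}\ge\frac1{4C_1(\rho+\ln\ln n)} .
\]
If $\alpha>3h/4$, take $L=n^{1-\gamma}$ with $\gamma=1/(4C_1)$. For large $n$,
Lemma~\ref{lem:sum} gives $\alpha\le h/2+C_1\rho|O^{<L}|$, and so
$|O^{<L}|\ge\gamma h/\rho$. Again for large $n$, every edge of $O^{<L}$ has
$H_{k_e(O)}\le1+\ln L\le h-\gamma h/2$. By~\eqref{eq:basic},
\[
 \alpha\le\Phi(O)\le h-\frac{\gamma h}2\,|O^{<L}|\le h-\frac{\gamma^2h^2}{2\rho},
 \qquad\text{and hence}\qquad
 \frac1\alpha-\frac1h\ge\frac{h-\alpha}{h^2}\ge\frac{\gamma^2}{2\rho}.
\]
In both cases the bound holds with $c=\gamma^2/2$. This completes the proof of
Theorem~\ref{thm:upper}.

\section{Conclusion}

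We have shown that, up to a factor $O(\log\log n)$, the worst-case price of
stability grows linearly with the asymmetry until it reaches the directed value.
The $H_{n/2}$ bound extends well beyond undirected graphs, but it fails at asymmetry
$H_n$, and for multicast games at asymmetry $\Theta(\log^2n)$.

Two gaps remain. For arbitrary terminal pairs, we do not know whether the ring is the
worst example up to a constant factor when $\rho\ge\ln\ln n$. For bounded $\rho$, our
lower bounds are constants, so they do not decide whether the factor $\log\log n$ is
needed there. In particular, they give no new lower bound for undirected graphs.

\end{document}
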